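\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{\textbf{H}\hspace{-3pt}}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Hyp}[1]{\textup{\textbf{H}\ref{#1}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rmL}{\mathrm{L}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\gauss}{\mathrm{N}}
\newcommand{\nustar}{\nu^{\star}}
\newcommand{\nuapp}{\nu^{\theta^{\star}}}
\newcommand{\app}{X^{\theta^{\star}}}
\newcommand{\net}{s_{\theta^{\star}}}
\newcommand{\drift}{\tilde{\beta}}
\newcommand{\mom}[2]{\mathbf{m}_{#1}[#2]}
\newcommand{\Wloc}{\mathrm{W}^{1,1}_{\mathrm{loc}}}

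\title{A short proof of the KL guarantees for Diffusion Flow Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Diffusion Flow Matching (DFM) transports a base distribution $\mu$ to a target $\nustar$ by an Euler scheme whose drift is learned from a mixture of Brownian bridges. Gentiloni Silveri, Conforti and Durmus proved that, without early stopping, its Kullback--Leibler error is controlled by the drift-approximation error plus a term linear in the step size, provided that the data and three scores have eighth moments. We give a short proof of this theorem which uses no stochastic calculus and never differentiates the drift. The Gaussian logarithmic Sobolev inequality reduces the error of each step to a difference of two conditional expectations of one fixed random vector. These differences are then summed using the Cauchy--Schwarz inequality and Pythagoras' theorem. The argument needs only fourth moments and a single score, and gives explicit constants on every time grid.
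\end{abstract}

\maketitle

\section{Introduction}

Many generative models produce a sample of a target distribution $\nustar$ by drawing a point from a simpler distribution $\mu$ and moving it along learned dynamics. In Flow Matching and its relatives \cite{albergo,lipman,shi}, the dynamics are learned from random paths joining the two coordinates of a coupling $\pi$ of $\mu$ and $\nustar$. We consider Diffusion Flow Matching (DFM) in the case where these paths are Brownian bridges.

The output of DFM differs from $\nustar$ because the drift is estimated and because time is discretized. Gentiloni Silveri, Conforti and Durmus \cite[Theorem 2]{GCD24} bounded both errors in Kullback--Leibler (KL) divergence, up to the terminal time and with no Lipschitz assumption. Their proof applies It\^o's formula to the exact drift. Most of the work lies in estimating the resulting terms, which contain several derivatives of the heat kernel and are singular at both ends of the time interval.

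\medskip\noindent\textbf{Our contribution.}
We show that this computation can be avoided. Theorem~\ref{thm:main} is a KL bound without early stopping, proved from the chain rule for KL, the Gaussian logarithmic Sobolev inequality and two short lemmas. It contains \cite[Theorem 2]{GCD24}, which is restated as Corollary~\ref{cor:original}. It also lowers the required integrability of the score from order eight to order four, which addresses a question raised in \cite[Section 4]{GCD24}. The early-stopping bound \cite[Theorem 3]{GCD24} follows by rescaling time (Theorem~\ref{thm:early}).

\medskip\noindent\textbf{Notation.}
The Euclidean norm is $|\cdot|$. For a random vector $V$ we write $\|V\|_p=\E[|V|^p]^{1/p}$, and for a probability measure $\zeta$ we write $\mom{p}{\zeta}=\int|x|^p\,\rmd\zeta$. An absolutely continuous measure and its Lebesgue density share the same symbol. The heat kernel $p_t(\cdot|x)$ is the density of $\gauss(x,2t\Id)$, and $B$ is a standard Brownian motion in $\R^d$. The space $\Wloc$ consists of the locally integrable functions on $\R^d$ with a locally integrable weak gradient. For positive $q\in\Wloc$, $\nabla\log q$ stands for $\nabla q/q$. The symbol $\lesssim$ hides only universal constants.

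\section{Diffusion Flow Matching}

\subsection{Definition of the interpolated process}
Let $\pi$ be a coupling of two probability measures $\mu$ and $\nustar$ on $\R^d$. Its \emph{interpolant} is
\[
X_t=(1-t)X_0+tX_1+\sqrt2\,(B_t-tB_1),\qquad t\in[0,1],
\]
where $(X_0,X_1)\sim\pi$ is independent of $B$. We denote the law of $X_t$ by $\nustar_t$, so that $\nustar_0=\mu$ and $\nustar_1=\nustar$.

The Gaussian process $B_t-tB_1$ has covariance $s(1-t)\Id$ at times $s\le t$. This has two familiar consequences. First, $(X_{1-t})_{t\in[0,1]}$ is again an interpolant, with endpoints $(X_1,X_0)$. Second, for $0\le s<t<1$,
\begin{equation}\label{eq:transition}
X_t=X_s+\frac{t-s}{1-s}\,(X_1-X_s)+\sqrt{\frac{2(t-s)(1-t)}{1-s}}\;Z,
\end{equation}
where $Z\sim\gauss(0,\Id)$ is independent of $(X_0,X_s,X_1)$.

\subsection{Markovian projection and Diffusion Flow Matching}
The \emph{mimicking drift} is
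\begin{equation}\label{eq:drift}
\drift_t(x)=\E\Big[\frac{X_1-X_t}{1-t}\,\Big|\,X_t=x\Big],\qquad t\in[0,1).
\end{equation}
It is the drift of the \emph{Markovian projection} $X^{\mathrm M}$ of $X$, a weak solution of $\rmd X^{\mathrm M}_t=\drift_t(X^{\mathrm M}_t)\,\rmd t+\sqrt2\,\rmd B_t$ with the same marginals $\nustar_t$ as $X$ \cite{gyongy,brunick}. The process $X^{\mathrm M}$ motivates the algorithm, but our proofs do not use it.

Fix a grid $0=t_0<\dots<t_N=1$, with steps $h_{k+1}=t_{k+1}-t_k$ and mesh $h=\max_k h_k$. Given a Borel estimate $\net$ of $\drift$, the DFM model is the Euler scheme
\begin{equation}\label{eq:model}
\app_0\sim\mu,\qquad \app_t=\app_{t_k}+(t-t_k)\,\net(t_k,\app_{t_k})+\sqrt2\,(B_t-B_{t_k}),\quad t\in[t_k,t_{k+1}],
\end{equation}
with $\app_0$ independent of $B$. The law of $\app_t$ is denoted by $\nuapp_t$.

\section{Main results}

\subsection{Convergence bounds}
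We make one assumption on the displacement, one on the score of the coupling and one on the learned drift.

\begin{assumption}\label{H:moment}
The quantity $M=\|X_1-X_0\|_4^2+4d$ is finite.
\end{assumption}

\begin{assumption}\label{H:score}
The coupling has the form
\[
\pi(\rmd x_0,\rmd x_1)=g(x_0,x_1)\,p_1(x_1|x_0)\,\mu(\rmd x_0)\,\rmd x_1,
\]
where $g$ is Borel, positive and continuously differentiable in $x_1$, and $\nabla_{x_1}\log g\in\rmL^4(\pi)$.
\end{assumption}

\begin{assumption}\label{H:drift}
For some $\varepsilon>0$,
\[
\sum_{k=0}^{N-1}h_{k+1}\int\big|\net(t_k,x)-\drift_{t_k}(x)\big|^2\,\nustar_{t_k}(\rmd x)\le\varepsilon^2 .
\]
\end{assumption}

Since $\nustar_{t_k}$ is the law of both $X_{t_k}$ and $X^{\mathrm M}_{t_k}$, \Hyp{H:drift} is exactly the drift assumption of \cite{GCD24}.

\begin{theorem}\label{thm:main}
Under \Hyp{H:moment}, \Hyp{H:score} and \Hyp{H:drift}, on any grid of mesh $h$,
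\begin{equation}\label{eq:main}
\KL(\nustar|\nuapp_1)\le\frac{\varepsilon^2}{4}+5\,h\,M\,\|\nabla_{x_1}\log g\|_{\rmL^4(\pi)}^2 .
\end{equation}
\end{theorem}

\begin{corollary}[{\cite[Theorem 2]{GCD24}}]\label{cor:original}
Suppose that $\mu$, $\nustar$ and $\pi$ have Lebesgue densities with continuously differentiable logarithms, and set $\tilde\pi(x_0,x_1)=\pi(x_0,x_1)/p_1(x_1|x_0)$. Suppose that
\[
K=d^4+\mom{8}{\mu}+\mom{8}{\nustar}+\|\nabla\log\tilde\pi\|_{\rmL^8(\pi)}^8+\|\nabla\log\mu\|_{\rmL^8(\mu)}^8+\|\nabla\log\nustar\|_{\rmL^8(\nustar)}^8
\]
is finite, and that \Hyp{H:drift} holds on the uniform grid of step $h=1/N$, $N\ge1$. Then
\[
\KL(\nustar|\nuapp_1)\lesssim\varepsilon^2+h(h^{1/8}+1)\,K .
\]
\end{corollary}

\begin{proof}
We have
\begin{equation}\label{eq:M4}
M^4\lesssim d^4+\|X_1-X_0\|_8^8\lesssim d^4+\mom{8}{\mu}+\mom{8}{\nustar},
\end{equation}
so \Hyp{H:moment} holds. Take $g(x_0,x_1)=\tilde\pi(x_0,x_1)/\mu(x_0)$. Then $\nabla_{x_1}\log g=\nabla_{x_1}\log\tilde\pi$, so \Hyp{H:score} holds and $A:=\|\nabla_{x_1}\log g\|^2_{\rmL^4(\pi)}\le\|\nabla\log\tilde\pi\|^2_{\rmL^8(\pi)}$. As $M\ge1$, we get $MA\le\max(M,A)^4\lesssim K$, and \eqref{eq:main} gives the claim.
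\end{proof}

If the scheme is stopped early, \Hyp{H:score} can be dropped.

\begin{theorem}\label{thm:early}
Under \Hyp{H:moment} and \Hyp{H:drift}, on any grid of mesh $h$ and for any $0<\delta<1$,
\[
\KL(\nustar_{1-\delta}|\nuapp_{1-\delta})\le\frac{\varepsilon^2}{4}+\frac{5\,h\,M^2}{2\delta}.
\]
\end{theorem}

\begin{remark}
By \eqref{eq:M4}, $M^2/\delta\le M^4+\delta^{-2}\lesssim d^4/\delta^4+\mom{8}{\mu}+\mom{8}{\nustar}$. Hence Theorem~\ref{thm:early} contains \cite[Theorem 3]{GCD24}, which assumes in addition that $\pi=\mu\otimes\nustar$ and $\nabla\log\mu\in\rmL^8(\mu)$.
\end{remark}

\subsection{Related works and comparison with existing literature}

\subsubsection*{Non-early-stopping setting}
The proof in \cite{GCD24} combines Girsanov's theorem with the It\^o decomposition of $\drift_t(X^{\mathrm M}_t)$, whose finite-variation part is expanded into six terms. These are estimated with the help of a singular time weight and of forward and backward equations for the interpolant. A martingale property is then verified, and a limit is taken at $t=1$. None of these steps is needed here.

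We do keep three ideas from that proof. The first is to write the drift as a conditional expectation of $2\nabla_{x_1}\log\tilde\pi$. The second is to treat the two halves of $[0,1]$ in opposite time directions. The third is to let the second moments of the drift telescope, as was done earlier for score-based models in \cite{CDG}.

The same authors later improved the dependence on the dimension. Assuming $\mom{8}{\mu},\mom{8}{\nustar}\lesssim d^4$, they obtain in \cite[Theorem 1]{GCD26} a discretization error of order $hd\,(d^2+\|\nabla\log\pi\|_{\rmL^8(\pi)}^4)$. In that setting $M\lesssim d$ and $\nabla_{x_1}\log g=\nabla_{x_1}\log\pi+(x_1-x_0)/2$. Therefore \eqref{eq:main} gives
\[
\KL(\nustar|\nuapp_1)\lesssim\varepsilon^2+hd\,\big(d+\|\nabla_{x_1}\log\pi\|_{\rmL^4(\pi)}^2\big),
\]
which implies that result as well.

\subsubsection*{Early-stopping procedure}
Liu, Chen, Hu and Huang \cite{liu} treat more general interpolants by It\^o calculus, on a time interval that avoids both endpoints. Replacing Girsanov's theorem by the chain rule for discrete transition kernels is an established idea. Reeves and Pfister \cite{reeves} use it, together with a telescoping sum of mean-square errors, for Gaussian diffusion samplers. A discrete-time Markovian projection appears in \cite[Appendix E]{shi}.

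The closest work in method is that of Han \cite{han}, who applies the chain rule to the same kernels as we do. Han obtains an early-stopped bound of order $1/N$ for arbitrary couplings with a fourth displacement moment, so we claim no novelty for the scope of Theorem~\ref{thm:early}. That bound rests on entropy estimates for Gaussian mixtures and diverges as $\delta\to0$. As noted in \cite{han}, it does not give the full-horizon results of \cite{GCD24,GCD26}. We reach $t=1$ by passing from entropy to Fisher information, which turns the error of a step into an $\rmL^2$ distance that can be estimated from either end of the step.

Finally, Lemma~\ref{lem:observation} is a finite-increment analogue of the known formula for the derivative of the minimum mean-square error in a Gaussian channel \cite{guo}. Its proof uses the classical statistical device of factoring a difference of densities through their square roots; see, e.g., \cite{IH}.

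\subsection{The proposed methodology}\label{sec:method}
The proof follows a single random vector and its conditional expectations:
\begin{equation}\label{eq:G}
G=2\nabla_{x_1}\log g(X_0,X_1),\qquad G_t=\E[G|X_t],\qquad G_{s,t}=\E[G|X_s,X_t].
\end{equation}
Lemma~\ref{lem:score} shows that $G_s$ is the mimicking drift, and that $G_{s,t}/2$ is the score of the transition from $X_s$ to $X_t$ relative to the heat kernel. By the logarithmic Sobolev inequality, the discretization error of a step $[s,t]$ is then at most $\frac{t-s}{4}\|G_{s,t}-G_s\|_2^2$.

Once $X_s$ is known, $X_t$ is only a very noisy observation of $X_1$, and it barely improves the prediction of $G$. Lemma~\ref{lem:observation} quantifies this: $\|G_{s,t}-G_s\|_2^2$ is at most of order $(t-s)/(1-t)$, which suffices on $[0,1/2]$. By symmetry, $\|G_{s,t}-G_t\|_2^2$ is at most of order $(t-s)/s$, which is small on $[1/2,1]$. By Pythagoras' theorem these two quantities differ by $\|G_t\|_2^2-\|G_s\|_2^2$, and this difference telescopes along the grid. Full details are in Appendix~\ref{app}.

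\section{Conclusion}
The KL guarantee for Brownian DFM can be read off from the two-time laws of the interpolant, with no regularity estimate on the mimicking drift. This shortens the proof and leaves only two data-dependent quantities in the bound: the fourth moment of the displacement and that of the score in the terminal variable. We have not addressed whether second moments suffice, or whether the dependence on $d$ in \eqref{eq:main} is optimal.

\appendix
\section{Postponed proofs}\label{app}

\subsection{Preliminary results}
We use two standard facts on relative entropy. The first combines the chain rule and data processing \cite[Chapter 2]{PW}: for probability measures $\rho,\rho'$ and Markov kernels $Q,Q'$ on $\R^d$,
\begin{equation}\label{eq:chain}
\KL(\rho Q|\rho'Q')\le\KL(\rho|\rho')+\int\KL\big(Q(x,\cdot)\big|Q'(x,\cdot)\big)\,\rho(\rmd x).
\end{equation}
The second is the Gaussian logarithmic Sobolev inequality \cite{gross}: if $\gamma=\gauss(m,2\tau\Id)$ and $q\in\Wloc$ is a positive probability density, then
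\begin{equation}\label{eq:lsi}
\KL(q|\gamma)\le\tau\int|\nabla\log q-\nabla\log\gamma|^2\,q\,\rmd y .
\end{equation}
(When the right-hand side is finite, $\sqrt{q/\gamma}$ belongs to the Sobolev space $\mathrm H^1(\gamma)$, and \eqref{eq:lsi} is the usual inequality for this function.)

Recall the notation \eqref{eq:G}.

\begin{lemma}\label{lem:score}
Assume \Hyp{H:moment} and \Hyp{H:score}, and let $0\le s<t\le1$. For $\nustar_s$-almost every $x$, the law of $X_t$ given $X_s=x$ has a positive density $y\mapsto q(y|x)$ in $\Wloc$. Almost surely,
\begin{equation}\label{eq:score}
2\nabla_y\log q(X_t|X_s)=G_{s,t}-\frac{X_t-X_s}{t-s}
\qquad\text{and}\qquad
\drift_s(X_s)=G_s .
\end{equation}
\end{lemma}

\begin{proof}
Let $Y_u=Y_0+\sqrt2B_u$, with $Y_0\sim\mu$ independent of $B$. The processes $X$ and $Y$ have the same conditional law given their endpoints. Hence \Hyp{H:score} says that the law of $X$ is that of $Y$ reweighted by $g(Y_0,Y_1)$.

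Let $\lambda$ be the law of $Y_s$, and let $\kappa_x$ be the law of $(Y_0,Y_1-Y_t)$ given $Y_s=x$. Since $Y_t-Y_s$ is independent of $(Y_0,Y_s,Y_1-Y_t)$, the law of $(X_0,X_1-X_t,X_t,X_s)$ is
\begin{equation}\label{eq:joint}
g(x_0,y+z)\;\kappa_x(\rmd x_0,\rmd z)\;p_{t-s}(y|x)\,\rmd y\;\lambda(\rmd x).
\end{equation}
This includes the cases $s=0$ and $t=1$. Define
\[
r_x(y)=\int g(x_0,y+z)\,\kappa_x(\rmd x_0,\rmd z),\qquad
v_x(y)=\int\nabla_{x_1}g(x_0,y+z)\,\kappa_x(\rmd x_0,\rmd z).
\]
We have $\E[1+|G|]<\infty$, and $p_{t-s}(\cdot|x)$ is bounded away from zero on balls. By \eqref{eq:joint}, for $\lambda$-almost every $x$, the function $(g+|\nabla_{x_1}g|)(x_0,y+z)$ is therefore $\kappa_x\otimes\rmd y$-integrable on every set $\{|y|\le R\}$. Integrating by parts in $y$ against a test function and using Fubini's theorem, we get $r_x\in\Wloc$ and $\nabla r_x=v_x$.

Bayes' rule in \eqref{eq:joint} shows that $q(\cdot|x)$ is proportional to $r_x\,p_{t-s}(\cdot|x)>0$, and that $G_{s,t}=2v_{X_s}(X_t)/r_{X_s}(X_t)$. This proves the first identity in \eqref{eq:score}.

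The right-hand side of that identity is integrable. Thus, for $\nustar_s$-almost every $x$, both $q(\cdot|x)$ and its gradient are integrable on $\R^d$, and so $\int\nabla_yq(y|x)\,\rmd y=0$. Conditioning the first identity on $X_s$ now gives $G_s=\E[(X_t-X_s)/(t-s)\,|X_s]$. For $t=1$ this is the second identity, by \eqref{eq:drift}.
\end{proof}

\begin{lemma}\label{lem:observation}
Let $U,V,W$ be random vectors in $\R^d$ with $U,V\in\rmL^4$, and let $Z\sim\gauss(0,\Id)$ be independent of $(U,V,W)$. Then
\[
\big\|\E[V|W,U+Z]-\E[V|W]\big\|_2\le2\,\|V\|_4\,\|U\|_4 .
\]
\end{lemma}

\begin{proof}
Write the difference as $\Delta=m(W,U+Z)$ with $m$ Borel. Then $\E[\Delta|W]=0$ and $\E\langle V,\Delta\rangle=\|\Delta\|_2^2$.

Draw $U'$ from the conditional law of $U$ given $W$, independently of $(U,V,Z)$ given $W$, and set $\Delta'=m(W,U'+Z)$. The pair $(W,\Delta')$ has the same law as $(W,\Delta)$. Given $W$, the vector $\Delta'$ is centered and independent of $V$, so $\E\langle V,\Delta'\rangle=0$.

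Let $\phi_u$ be the square root of the density of $\gauss(u,\Id)$. Integrating out $Z$, which is independent of $(U,U',V,W)$, we obtain
\[
\|\Delta\|_2^2=\E\langle V,\Delta-\Delta'\rangle
=\E\int\Big\langle\big(\phi_U(y)-\phi_{U'}(y)\big)V,\ \big(\phi_U(y)+\phi_{U'}(y)\big)m(W,y)\Big\rangle\,\rmd y .
\]
We apply the Cauchy--Schwarz inequality in $\rmL^2(\mathbb P\otimes\rmd y)$. The second factor has norm at most $\|\Delta\|_2+\|\Delta'\|_2=2\|\Delta\|_2$. Since
\[
\int(\phi_u-\phi_{u'})^2\,\rmd y=2-2\mathrm e^{-|u-u'|^2/8}\le\tfrac14|u-u'|^2,
\]
the first factor has norm at most $\frac12\|V\|_4\|U-U'\|_4\le\|V\|_4\|U\|_4$. Hence $\|\Delta\|_2^2\le2\|\Delta\|_2\|V\|_4\|U\|_4$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
For $0\le k<N$, set
\[
a_k=\|G_{t_k,t_{k+1}}-G_{t_k}\|_2^2,\qquad b_k=\|G_{t_k,t_{k+1}}-G_{t_{k+1}}\|_2^2 .
\]

\smallskip\noindent\emph{Step 1: reduction to $\sum_ka_k$.}
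Let $(s,t)=(t_k,t_{k+1})$. By \eqref{eq:model}, the scheme moves from $x$ according to $\gamma_x=\gauss\big(x+h_{k+1}\net(s,x),\,2h_{k+1}\Id\big)$, and
\[
2\nabla\log\gamma_x(y)=\net(s,x)-\frac{y-x}{t-s}.
\]
Apply \eqref{eq:chain} to the kernels $q(\cdot|x)$ and $\gamma_x$, then \eqref{eq:lsi} and Lemma~\ref{lem:score}. This gives
\[
\KL(\nustar_t|\nuapp_t)\le\KL(\nustar_s|\nuapp_s)+\frac{h_{k+1}}4\,\big\|G_{s,t}-\net(s,X_s)\big\|_2^2 .
\]
The vector $G_{s,t}-G_s$ is orthogonal to all square-integrable functions of $X_s$, and $G_s=\drift_s(X_s)$. So the last squared norm equals $a_k+\|\drift_s(X_s)-\net(s,X_s)\|_2^2$. Iterating from $\nustar_0=\nuapp_0$ and using \Hyp{H:drift}, we find
\begin{equation}\label{eq:reduction}
\KL(\nustar|\nuapp_1)\le\frac{\varepsilon^2}4+\frac h4\sum_{k=0}^{N-1}a_k .
\end{equation}

\smallskip\noindent\emph{Step 2: one estimate, read in both time directions.}
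We have $X_1-X_s=(1-s)(X_1-X_0)-\sqrt2(B_s-sB_1)$, and a standard Gaussian vector satisfies $\|Z\|_4^2=\sqrt{d(d+2)}\le2d$. The triangle and Cauchy--Schwarz inequalities give
\begin{equation}\label{eq:moment}
\|X_1-X_s\|_4^2\le(1-s)\Big(\sqrt{1-s}\,\|X_1-X_0\|_4+\sqrt s\,\sqrt{4d}\Big)^2\le(1-s)M .
\end{equation}
Let $0\le s<t<1$. By \eqref{eq:transition}, the pairs $(X_s,X_t)$ and $(X_s,U+Z)$ generate the same $\sigma$-field, where
\[
U=\sqrt{\frac{t-s}{2(1-s)(1-t)}}\,(X_1-X_s)
\]
and $Z\sim\gauss(0,\Id)$ is independent of $(U,G,X_s)$. Lemma~\ref{lem:observation}, with $V=G$ and $W=X_s$, and \eqref{eq:moment} yield
\begin{equation}\label{eq:forward}
\|G_{s,t}-G_s\|_2^2\le\frac{2(t-s)}{1-t}\,M\,\|G\|_4^2,\qquad 0\le s<t<1 .
\end{equation}
The only property of $G$ used here is that it is an $\rmL^4$ function of the two endpoints. So \eqref{eq:forward} also applies to the reversed interpolant $(X_{1-u})_{u\in[0,1]}$, with the same $G$ and $M$. At the times $1-t<1-s$, it reads
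\begin{equation}\label{eq:backward}
\|G_{s,t}-G_t\|_2^2\le\frac{2(t-s)}{s}\,M\,\|G\|_4^2,\qquad 0<s<t\le1 .
\end{equation}

\smallskip\noindent\emph{Step 3: summation.}
Both $G_{t_k}$ and $G_{t_{k+1}}$ are orthogonal projections of $G_{t_k,t_{k+1}}$. Therefore
\begin{equation}\label{eq:pythagoras}
a_k+\|G_{t_k}\|_2^2=b_k+\|G_{t_{k+1}}\|_2^2=\|G_{t_k,t_{k+1}}\|_2^2\le\|G\|_2^2 .
\end{equation}
Let $j$ be the index with $t_j\le1/2<t_{j+1}$. By \eqref{eq:forward}, $a_k\le4h_{k+1}M\|G\|_4^2$ for $k<j$. By \eqref{eq:backward}, $b_k\le4h_{k+1}M\|G\|_4^2$ for $k>j$. By \eqref{eq:pythagoras}, $a_j\le\|G\|_2^2$ and the differences $a_k-b_k$ telescope. Hence
\begin{align*}
\sum_{k=0}^{N-1}a_k&=\sum_{k<j}a_k+\sum_{k>j}b_k+a_j+\|G_1\|_2^2-\|G_{t_{j+1}}\|_2^2\\
&\le4M\|G\|_4^2+2\|G\|_2^2\le5M\|G\|_4^2,
\end{align*}
where the last inequality uses $M\ge4$. Since $\|G\|_4^2=4\|\nabla_{x_1}\log g\|_{\rmL^4(\pi)}^2$, inserting this in \eqref{eq:reduction} proves \eqref{eq:main}. \qed

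\subsection{Proof of Theorem~\ref{thm:early}}
Put $T=1-\delta$ and $X'_u=X_{Tu}/\sqrt T$ for $u\in[0,1]$. Given $(X_0,X_T)$, the restriction of $X$ to $[0,T]$ is a Brownian bridge. By Brownian scaling, $X'$ is thus the interpolant of the law $\pi'$ of its endpoints. We check the three assumptions for $X'$.

By \eqref{eq:moment} applied to the reversed interpolant, $\|X_T-X_0\|_4^2\le TM$. So \Hyp{H:moment} holds with $M'\le M+4d\le2M$.

The law of $(X_0,X_T,X_1)$ is $p_T(y|x_0)\,p_\delta(x_1|y)\,p_1(x_1|x_0)^{-1}\,\rmd y\,\pi(\rmd x_0,\rmd x_1)$. Hence $(X_0,X_T)$ has law $g_T(x_0,y)\,p_T(y|x_0)\,\mu(\rmd x_0)\,\rmd y$, where
\[
g_T(x_0,y)=\int\frac{p_\delta(x_1|y)}{p_1(x_1|x_0)}\,\pi(\rmd x_1|x_0)>0 .
\]
Fix $x_0$. As $\delta<1$, the integrand and its gradient in $y$ are bounded in $x_1$, locally uniformly in $y$. So $g_T$ is continuously differentiable in $y$, and
\[
\nabla_y\log g_T(X_0,X_T)=\E\Big[\frac{X_1-X_T}{2\delta}\,\Big|\,X_0,X_T\Big].
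\]
By Jensen's inequality and \eqref{eq:moment}, \Hyp{H:score} holds for $\pi'$ with $g'(x_0,x_1)=g_T(\sqrt Tx_0,\sqrt Tx_1)$, and $\|\nabla_{x_1}\log g'\|_{\rmL^4(\pi')}^2\le TM/(4\delta)$.

By \eqref{eq:transition} with $t=T$, the mimicking drift of $X'$ is $\sqrt T\,\drift_{Tu}(\sqrt Tx)$. Likewise, $\app_{Tu}/\sqrt T$ is the scheme \eqref{eq:model} with drift $\sqrt T\,\net(Tu,\sqrt Tx)$ on the grid $\{t_k/T:t_k<T\}\cup\{1\}$. The steps of this grid are at most $h_{k+1}/T$, so \Hyp{H:drift} holds with the same $\varepsilon$.

Since KL is invariant under dilations, Theorem~\ref{thm:main} gives
\[
\KL(\nustar_T|\nuapp_T)\le\frac{\varepsilon^2}4+5\cdot\frac hT\cdot2M\cdot\frac{TM}{4\delta}=\frac{\varepsilon^2}4+\frac{5hM^2}{2\delta},
\]
as claimed. \qed

\end{document}
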